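# Short proofs of convergence and consistency for variational hierarchical Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of two theorems of Jin and Zou on the variational approximation of a finite-dimensional linear Gaussian inverse problem with Gamma hyper-priors. The main theorem states that the alternating algorithm has a subsequence converging to a stationary point of the Kullback–Leibler divergence. We deduce it from Jensen's inequality and a lower bound on the posterior mass of a rectangle, assuming only that the posterior is proper. The second theorem states that the variational mean is consistent when the noise precision is fixed at its true value and the hyper-prior is suitably scaled. We obtain it, with a rate for fixed matrices, by testing the normal equation with the error. We also show that the whole sequence of iterates converges when the four hyper-prior parameters are positive.

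*Keywords:* Variational method; Hierarchical model; Inverse problem; Convergence; Consistency

## 1. Introduction

This paper concerns the convergence theory of a variational method for linear inverse problems. Such problems are usually ill-conditioned, and the quality of a reconstruction depends on the regularization parameter. Hierarchical Bayesian models infer this parameter and the noise level from the data, but the resulting posterior probability density function (PPDF) is costly to sample. Jin and Zou [1] proposed approximating it by a product density, computed by alternating minimization of the Kullback–Leibler divergence. The approach has since been extended to impulsive noise [2] and to function spaces [3].

Two results in [1] have long proofs. Theorem 3.3 there, which we regard as the main one, says that the algorithm has a subsequence converging to a stationary point. Its proof bounds the iterates by means of the generalized singular value decomposition (GSVD) and an auxiliary recursion. It then passes to the limit along two subsequences, and identifies the limits using a closed algorithmic map and strict biconvexity. Theorem 3.2 there establishes consistency, through two-sided bounds on the regularization parameter and a compactness argument.

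Later analyses of alternating variational schemes reach stronger conclusions under additional hypotheses. Agrawal et al. [4] give local convergence near a nondegenerate optimum for a related model. Bhattacharya et al. [5] and Caprio et al. [6] prove contraction when the interaction between the blocks is small. The theorem of [1] has no such hypotheses. Closer to our argument is the theory of the EM algorithm [7,8], whose connection with variational methods and evidence maximization is well known [9,10]. Wu's convergence theorem [8], however, assumes that the superlevel sets of the objective are compact, which must then be verified for each model.

Our main observation is that this compactness follows from the mere fact that the PPDF has finite mass. Every iterate is the corner of a rectangle carrying at least a fixed amount of mass, so the iterates cannot escape. We are not aware of an earlier use of this argument. Combined with the Jensen step of Dempster et al. [7], it proves the main theorem without matrix decompositions, auxiliary sequences or algorithmic maps. For consistency, we use the subspace underlying Eldén's weighted pseudoinverse [11], which removes the need for a lower bound on the regularization parameter. No result from these references is used in the proofs.

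Section 2 describes the model. Section 3 proves the two theorems, which are numbered as in [1]. Section 4 gives two extensions, and Section 5 concludes. Appendix A contains two computations that are needed only for statements going beyond those of [1].

## 2. Bayesian model

Consider $\mathbf{Hm}=\mathbf d$ with $\mathbf H\in\mathbb R^{n\times m}$, and a regularizing matrix $\mathbf L$ with $\ker\mathbf H\cap\ker\mathbf L=\{\mathbf 0\}$. Norms are Euclidean. We collect the prior precision $\lambda$ and the noise precision $\tau$ in
$$\theta=(\theta_0,\theta_1)=(\lambda,\tau)\in\Theta=(0,\infty)^2 .$$
Their Gamma hyper-priors have nonnegative shape and rate parameters $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$. Set $a_0=\frac m2+\alpha_0$ and $a_1=\frac n2+\alpha_1$, which are denoted $\alpha_0''$ and $\alpha_1''$ in [1]. Define $u=(u_0,u_1)$ by
$$u_0(\mathbf m)=\beta_0+\tfrac12\|\mathbf{Lm}\|^2,\qquad u_1(\mathbf m)=\beta_1+\tfrac12\|\mathbf{Hm}-\mathbf d\|^2 .$$
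Up to normalization, the PPDF [1, Eq. (8)] is
$$p(\mathbf m,\theta)=\lambda^{a_0-1}\tau^{a_1-1}e^{-\theta\cdot u(\mathbf m)}. \tag{1}$$
Its marginal on $\Theta$ is the measure
$$\mu(d\theta)=\lambda^{a_0-1}\tau^{a_1-1}Z(\theta)\,d\theta,\qquad Z(\theta)=\int e^{-\theta\cdot u(\mathbf m)}\,d\mathbf m. \tag{2}$$

We assume throughout that the PPDF is *proper*, i.e., $\mu(\Theta)<\infty$. Without this there is no posterior distribution to approximate.

Propriety is automatic in the setting of [1], where $\mathbf L$ has rank $m$ and the hyper-priors are Gamma densities, so that $\alpha_i,\beta_i>0$. Indeed, dropping the data misfit gives $Z(\theta)\le C\lambda^{-m/2}e^{-\beta_0\lambda-\beta_1\tau}$, and hence $\mu$ is dominated by a multiple of a product of Gamma densities. Appendix A.1 shows that the rank condition can be omitted.

## 3. Variational principle

The variational method minimizes
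$$D_{KL}(q\,|\,p)=\iint q\ln\frac qp\,d\mathbf m\,d\theta$$
over probability densities of the form $q=q(\mathbf m)q(\theta)$. A *stationary point* is a product in which each factor minimizes the divergence when the other is held fixed.

### 3.1. Derivation of optimality conditions

We first recall the standard formulas for the two partial minimizers. For $\theta\in\Theta$ and $\eta=\lambda/\tau$, completing the square gives
$$g_\theta:=\frac{e^{-\theta\cdot u}}{Z(\theta)}=\mathcal N\big(\mathbf m_\eta,(\tau\mathbf H^{\mathrm T}\mathbf H+\lambda\mathbf L^{\mathrm T}\mathbf L)^{-1}\big),$$
where the Tikhonov solution $\mathbf m_\eta$ satisfies
$$\mathbf H^{\mathrm T}(\mathbf{Hm}_\eta-\mathbf d)+\eta\,\mathbf L^{\mathrm T}\mathbf{Lm}_\eta=\mathbf 0. \tag{3}$$
Let $\gamma_\theta$ be the product of the two Gamma densities with shapes $a_i$ and rates $a_i/\theta_i$. Its mean is $\theta$. Finally, define $T=(T_0,T_1)$ by
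$$T_i(\theta)=\frac{a_i}{E_{g_\theta}[u_i]}. \tag{4}$$
Each $u_i$ is a nonnegative polynomial of degree at most two, and is not identically zero because (1) is integrable. The mean and covariance of $g_\theta$ are continuous in $\theta$. Hence $T$ is a continuous map from $\Theta$ to $\Theta$.

In the next lemma, it is understood that the divergence being minimized is not identically infinite. This holds whenever the fixed factor is one of the densities $g_\theta$ or $\gamma_\theta$.

**Lemma 3.1.** *If $q(\theta)$ is fixed and has mean $\bar\theta\in\Theta$, the unique minimizing $q(\mathbf m)$ is $g_{\bar\theta}$. If $q(\mathbf m)=g_{\bar\theta}$ is fixed, the unique minimizing $q(\theta)$ is $\gamma_{T(\bar\theta)}$.*

**Proof.** Integrate out the fixed factor. Up to an additive constant, what remains is the divergence of the free factor from the density proportional to $\exp E[\ln p]$, where $E$ is taken under the fixed factor. That density is therefore the unique minimizer. By (1), it is proportional to $e^{-\bar\theta\cdot u(\mathbf m)}$ in the first case, and to $\prod_i\theta_i^{a_i-1}\exp(-\theta_iE_{g_{\bar\theta}}[u_i])$ in the second. □

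Thus the stationary points are exactly the densities
$$g_{\theta^*}\gamma_{\theta^*}\quad\text{with}\quad T(\theta^*)=\theta^*. \tag{5}$$
This is the optimality system (13) of [1].

### 3.2. Consistency of the mean

Let $\mathbf d=\mathbf d^\dagger+\boldsymbol\omega$ with $\mathbf d^\dagger$ in the range of $\mathbf H$, and let $\mathbf m^\dagger$ minimize $\|\mathbf{Lm}\|$ subject to $\mathbf{Hm}=\mathbf d^\dagger$. Following [1], in this subsection only, we fix $\tau=\sigma_0^{-2}$, where $\sigma_0$ is the noise level. The optimality system then reduces to
$$\lambda^*=T_0(\lambda^*,\sigma_0^{-2}),\qquad \eta^*=\lambda^*\sigma_0^2,\qquad \mathbf m^*=\mathbf m_{\eta^*}. \tag{6}$$

**Theorem 3.2.** *Fix $\mathbf H$, $\mathbf L$, $\mathbf d^\dagger$ and $\beta_0>0$. Suppose that $\|\boldsymbol\omega\|^2\le c\sigma_0^2$ and $a_0=\mathcal O(\sigma_0^{-s})$ with $0\le s<2$. Then, for any choice of solutions of (6),*
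$$\|\mathbf m^*-\mathbf m^\dagger\|=\mathcal O(\sigma_0+\sigma_0^{2-s})\qquad\text{as }\sigma_0\to0 .$$

**Proof.** Let $V=\{\mathbf x:\langle\mathbf{Lx},\mathbf{Lz}\rangle=0\text{ for all }\mathbf z\in\ker\mathbf H\}$. If $\mathbf x\in V\cap\ker\mathbf H$, then $\mathbf{Lx}=\mathbf 0$ and so $\mathbf x=\mathbf 0$. Hence there is a constant $\kappa$ with $\|\mathbf x\|\le\kappa\|\mathbf{Hx}\|$ on $V$.

We have $\mathbf m_\eta\in V$ by (3), and $\mathbf m^\dagger\in V$ by minimality. Testing (3) with $\mathbf e=\mathbf m_\eta-\mathbf m^\dagger\in V$ yields
$$\|\mathbf{He}\|^2+\eta\|\mathbf{Le}\|^2=\langle\boldsymbol\omega,\mathbf{He}\rangle-\eta\langle\mathbf L^{\mathrm T}\mathbf{Lm}^\dagger,\mathbf e\rangle\le\big(\|\boldsymbol\omega\|+\kappa\eta\|\mathbf L^{\mathrm T}\mathbf{Lm}^\dagger\|\big)\|\mathbf{He}\| .$$
Consequently, for every $\eta>0$,
$$\|\mathbf m_\eta-\mathbf m^\dagger\|\le\kappa\|\boldsymbol\omega\|+\kappa^2\eta\|\mathbf L^{\mathrm T}\mathbf{Lm}^\dagger\|. \tag{7}$$
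Since $u_0\ge\beta_0$, (4) and (6) give $\eta^*\le a_0\sigma_0^2/\beta_0=\mathcal O(\sigma_0^{2-s})$. □

System (6) has a solution whenever $\alpha_0,\beta_0>0$. Indeed, the continuous function $\lambda\mapsto\lambda E_{g_\theta}[u_0]$ lies between $\beta_0\lambda$ and $\lambda u_0(\mathbf m_\eta)+m/2$. By (7), $\mathbf m_\eta$ stays bounded as $\lambda\to0$, so this function takes the value $a_0>m/2$.

The theorem in [1] asserts convergence for $0<s<2$, without a rate. The case $s=0$ shows that a fixed hyper-prior also gives consistency. The constant $\kappa$ may grow when the discretization is refined, so no uniformity in the dimension is claimed.

### 3.3. Convergence of the algorithm

Algorithm 1 of [1] starts from a density $q^0(\theta)$ with mean $\theta^1\in\Theta$. At step $k$ it minimizes first over $q(\mathbf m)$ and then over $q(\theta)$. By Lemma 3.1, with the stopping test omitted, it generates
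$$q^k=g_{\theta^k}\,\gamma_{\theta^{k+1}},\qquad \theta^{k+1}=T(\theta^k),\qquad k=1,2,\dots \tag{8}$$
We can now prove the main theorem.

**Theorem 3.3.** *Let the PPDF be proper. For every $\theta^1\in\Theta$, the sequence $\{\theta^k\}$ stays in a compact subset of $\Theta$, and each of its accumulation points is a fixed point of $T$. In particular, a subsequence of $\{q^k\}$ converges to a stationary point of $D_{KL}$, both in its parameters and in $L^1$.*

**Proof.** We establish two inequalities for the function $f(\theta)=\lambda^{a_0}\tau^{a_1}Z(\theta)$.

First, put $r_i=\theta_i/T_i(\theta)$. By Jensen's inequality and (4),
$$\frac{Z(T(\theta))}{Z(\theta)}=E_{g_\theta}\big[e^{(\theta-T(\theta))\cdot u}\big]\ge\exp\sum_ia_i(r_i-1).$$
Therefore
$$\ln f(T(\theta))-\ln f(\theta)\ \ge\ \Delta(\theta):=\sum_ia_i(r_i-1-\ln r_i). \tag{9}$$
The function $\Delta$ is continuous and nonnegative, and it vanishes only at fixed points of $T$.

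Second, let $B_\theta=[\lambda/2,\lambda]\times[\tau/2,\tau]$. Since $u_i\ge0$, we have $Z\ge Z(\theta)$ on $B_\theta$. Integrating (2) over this rectangle gives
$$\mu(B_\theta)\ge b\,f(\theta),\qquad b=\prod_i\frac{1-2^{-a_i}}{a_i}>0. \tag{10}$$

By (9) and (10), every rectangle $B_{\theta^k}$ has mass at least $bf(\theta^1)>0$. As $\mu$ is finite, there is an $R>1$ such that the mass outside $[1/R,R]^2$ is less than $bf(\theta^1)$. Every $B_{\theta^k}$ must meet this square, so $\theta^k\in[1/R,2R]^2$ for all $k$.

By (10), $f\le\mu(\Theta)/b$. Summing (9) along the iterates therefore gives $\sum_k\Delta(\theta^k)<\infty$. Hence every accumulation point $\theta^*$ satisfies $\Delta(\theta^*)=0$, that is, $T(\theta^*)=\theta^*$.

Along a subsequence with $\theta^k\to\theta^*$, we also have $\theta^{k+1}=T(\theta^k)\to\theta^*$. Thus the densities (8) converge pointwise to the stationary point (5). Pointwise convergence of probability densities to a probability density implies convergence in $L^1$ (Scheffé's lemma). □

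Inequality (10) replaces Lemma A.3 of [1]. It also provides a positive lower bound for the iterates of $\lambda$, which is left implicit there. Inequality (9) is the EM ascent inequality for $f$, the unnormalized posterior density of $(\ln\lambda,\ln\tau)$. Keeping its explicit remainder $\Delta$ replaces the argument based on closed maps and biconvexity.

## 4. Extensions

This section records two consequences of the proof. Neither is needed for the theorems above.

### 4.1. Convergence of the whole sequence

For the model of Section 2 with proper hyper-priors, it is unnecessary to pass to a subsequence.

**Theorem 4.1.** *If $\alpha_0,\alpha_1,\beta_0,\beta_1>0$, then $D_{KL}$ has finitely many stationary points. For every $\theta^1\in\Theta$, the whole sequence $\{q^k\}$ converges to one of them, in its parameters and in $L^1$.*

The proof is given in Appendix A.2. It counts the roots of a rational equation, as Lemma A.1 of [1] does for fixed $\tau$. It then applies a classical argument of Ostrowski, used in the same way for variance component models in [12].

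### 4.2. Nonquadratic models

The proof of Theorem 3.3 did not use the Gaussian form of $g_\theta$, beyond its continuity in $\theta$ and that of $T$.

**Theorem 4.2.** *Let $a_0,a_1>0$, and let $u_0,u_1:\mathbb R^m\to[0,\infty)$ be measurable functions for which (1) is integrable. Then Theorem 3.3 holds for the iteration (8), with $g_\theta=e^{-\theta\cdot u}/Z(\theta)$.*

**Proof.** Integrability implies that $Z$ is finite almost everywhere, and hence everywhere by monotonicity. It also implies $u_i>0$ almost everywhere. For $\theta$ near a given $\bar\theta\in\Theta$, both $e^{-\theta\cdot u}$ and $u_ie^{-\theta\cdot u}$ are bounded by a constant multiple of $e^{-\bar\theta\cdot u/2}$. By dominated convergence, $Z$ and $T:\Theta\to\Theta$ are continuous. The proofs of Lemma 3.1 and Theorem 3.3 now apply unchanged. □

This covers exact alternating minimization for $\ell^r$ priors and nonlinear forward models, provided that the PPDF is proper. It does not cover Algorithms 3 and 4 of [1], which involve an additional majorization or linearization.

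## 5. Concluding remarks

We have reproved the convergence and consistency theorems of Jin and Zou under their original hypotheses or weaker ones. Convergence follows from the two inequalities (9) and (10), and consistency from the error bound (7).

Three questions are not addressed here. Firstly, we have not determined when the limit of the algorithm is a global minimizer. Secondly, we have given no convergence rate for the iterates. Finally, Theorem 3.2 fixes $\tau$ at its true value, as in [1], and does not treat consistency with an estimated noise level.

## Appendix A. Supplementary proofs

### A.1. Propriety for rank-deficient $\mathbf L$

Assume that $\alpha_i,\beta_i>0$. By the kernel condition, $\mathbf A=\mathbf H^{\mathrm T}\mathbf H+\mathbf L^{\mathrm T}\mathbf L$ is positive definite. The eigenvalues $\xi_j$ of $\mathbf A^{-1/2}\mathbf H^{\mathrm T}\mathbf H\mathbf A^{-1/2}$ lie in $[0,1]$, and exactly $\rho=\operatorname{rank}\mathbf H\le n$ of them are positive. Hence, for some $c'>0$,
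$$\det(\tau\mathbf H^{\mathrm T}\mathbf H+\lambda\mathbf L^{\mathrm T}\mathbf L)=\det\mathbf A\,\prod_{j=1}^m\big(\tau\xi_j+\lambda(1-\xi_j)\big)\ge c'\tau^\rho\lambda^{m-\rho}.$$
Gaussian integration gives $Z(\theta)\le C\tau^{-\rho/2}\lambda^{-(m-\rho)/2}e^{-\beta_0\lambda-\beta_1\tau}$. The density of $\mu$ is therefore bounded by the integrable function
$$C\lambda^{\alpha_0+\rho/2-1}\tau^{\alpha_1+(n-\rho)/2-1}e^{-\beta_0\lambda-\beta_1\tau}.$$

### A.2. Proof of Theorem 4.1

The PPDF is proper by Appendix A.1, so Theorem 3.3 applies. Define
$$h(\eta)=\operatorname{tr}\big(\mathbf H(\mathbf H^{\mathrm T}\mathbf H+\eta\mathbf L^{\mathrm T}\mathbf L)^{-1}\mathbf H^{\mathrm T}\big).$$
The matrix inside the trace has eigenvalues in $[0,1]$, so $0\le h\le n$. The mean and covariance of $g_\theta$ give
$$\lambda E_{g_\theta}[u_0]=\lambda u_0(\mathbf m_\eta)+\tfrac12\big(m-h(\eta)\big),\qquad \tau E_{g_\theta}[u_1]=\tau u_1(\mathbf m_\eta)+\tfrac12h(\eta).$$
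A fixed point of $T$ thus satisfies
$$2\lambda u_0(\mathbf m_\eta)=2\alpha_0+h(\eta),\qquad 2\tau u_1(\mathbf m_\eta)=2\alpha_1+n-h(\eta).$$
In particular, it is determined by $\eta=\lambda/\tau$, and $\eta$ solves
$$\eta\,u_0(\mathbf m_\eta)\big(2\alpha_1+n-h(\eta)\big)=u_1(\mathbf m_\eta)\big(2\alpha_0+h(\eta)\big). \tag{11}$$

Both sides of (11) are rational functions of $\eta$. The left side is at least $2\alpha_1\beta_0\eta$. The right side is bounded, because comparing the Tikhonov functional at $\mathbf m_\eta$ and at $\mathbf 0$ gives $\|\mathbf{Hm}_\eta-\mathbf d\|\le\|\mathbf d\|$. The two rational functions are therefore different, so (11) has finitely many positive roots and $T$ has finitely many fixed points.

By Theorem 3.3, the distance from $\theta^k$ to this finite set tends to zero. By continuity of $T$, also $\theta^{k+1}-\theta^k\to0$. Choose $\delta>0$ so that distinct fixed points are more than $3\delta$ apart. Eventually each iterate is within $\delta$ of a fixed point, and each step is shorter than $\delta$. From then on the nearest fixed point cannot change, so $\theta^k$ converges to it. The convergence of $q^k$ follows as in Theorem 3.3. □
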